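\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SKH}{\mathbb{SKH}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Idle}{\mathcal{I}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\Omni}{\mathcal{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Blg}{\mathbb{B}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\pr}{\preceq}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\w}[1]{\mathtt{#1}}
\renewcommand{\phi}{\varphi}

\title{The Thirty-Three Pretabular Logics of Knowing How}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how far Wang's logic of ``knowing how'' can be strengthened by new axioms without putting a finite bound on the number of states. We show that there are exactly 33 maximal such extensions, i.e., 33 pretabular logics. Each is finitely axiomatizable and is the logic of an explicit agent. Every transition system with infinitely many states and countably many actions displays the know-how of one of these agents once its states are suitably grouped. The classification shows that it is NP-complete to decide whether an axiom bounds the number of states. The full lattice of extensions is much wilder: continuum many of them have uniform interpolation, and Halld\'en completeness is undecidable.
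\end{abstract}

\section{Introduction}

\subsection{Background: beyond the minimal logic}
There are many logics of ``knowing that'', and we have a good map of them. For goal-directed ``knowing how'', Wang \cite{W15,W18} introduced the modality $\Kh(\psi,\phi)$, which holds in a labelled transition system if a single sequence of actions is sure to lead from every $\psi$-state to a $\phi$-state. His system $\SKH$ axiomatizes the principles that hold whatever the agent's abilities are. It contains the $\mathbb{S}5$ modality $\U\phi:=\Kh(\neg\phi,\bot)$, which he reads as background knowledge-that.

Later work has gone in two main directions. One changes the semantics, for example by adding intermediate constraints \cite{LW17}, strategies \cite{FHLW17} or uncertainty about plans \cite{AFSV23}. The other studies the original logic more closely. Its bisimulations are known \cite{FVW22}, model checking is PSPACE-complete \cite{DF23}, and satisfiability, first placed in $\Sigma^p_2$ \cite{A23}, is NP-complete \cite{A26}. To our knowledge, nobody has mapped the logics obtained by keeping the language and adding axioms to $\SKH$.

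\subsection{Stronger principles}
Two candidate axioms are suggested by \cite{W15} itself:
\[
\begin{array}{ll}
\w{GOAL}\quad & \Kh(p,q)\land\Kh(p,r)\to\Kh(p,q\land r),\\
\w{CASE} & \Kh(p,r)\land\Kh(q,r)\to\Kh(p\lor q,r).
\end{array}
\]
Wang points out that the first is invalid. The second is refuted by his doctor, who has a treatment for each possible cause of a symptom but none for both.

Suppose we adopt $\w{GOAL}$ anyway. From $\Kh(p,q)$ we get $\Kh(p\land\neg q,q)$, and the empty plan gives $\Kh(p\land\neg q,\neg q)$. Hence $\Kh(p\land\neg q,\bot)$, that is, $\U(p\to q)$. Knowing how has collapsed into knowing that, and the logic has become $\mathbb{S}5$. By Scroggs's theorem \cite{S51}, any further axiom now puts a finite bound on the number of states. This raises our question:
\begin{quote}
What are the strongest logics of knowing how that do not bound the size of the world? Must they all reduce knowing how to knowing that?
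\end{quote}
Such logics are called \emph{pretabular}. There are three above intuitionistic logic \cite{M72}, five above $\mathbb{S}4$ \cite{M75,EM77}, and continuum many above $\mathbb{K}4$ \cite{B80}. We prove that there are exactly 33 above $\SKH$, and that exactly three of them define $\Kh$ from $\U$.

Let us fix the scope of the discussion.
\begin{itemize}
\item We keep the single agent, the linear plans and the rules of \cite{W15}. In particular, axioms are closed under substitution.
\item The set of actions may vary from one transition system to another. It is arbitrary unless we say that it is countable. Which formulas follow from given axioms does not depend on this choice, since finite systems suffice (Theorem~\ref{thm.comp}).
\item We do not recommend the 33 logics as analyses of everyday know-how. They mark the boundary: a set of principles allows infinitely many states iff one of them contains it.
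\end{itemize}

\subsection{Basic ideas behind the classification}
Since $\Kh$ is global, it sees only a relation between \emph{sets} of states. If we group the states into blocks and speak only of unions of blocks, every valid principle stays valid, and new ones may appear. We should therefore look for agents whose know-how is unchanged by such grouping.

\begin{example}\label{ex.river}
The landings along a river are numbered $0,1,2,\dots$ from its mouth. For each $n$, a raftsman can drift to landing $n$ from any landing $m\geq n$. He knows how to reach $B$ from a non-empty set $A$ iff $\min B\leq\min A$. Now divide the landings into districts, connected or not, and order the districts by their lowest landings. His know-how about districts obeys the same rule.\footnote{The relation is a case of Lewis's comparative possibility \cite{L73}.}
\end{example}

The raftsman's know-how depends only on the order in which the four regions of the Venn diagram of $A$ and $B$ first appear. The dual Ramsey theorems \cite{GR71,CS84} let us impose this property by grouping states. Using them to find canonical forms is a familiar idea in combinatorics, where it has been applied to equivalence relations \cite{PV83} and linear orders \cite{NPRV85}. Our task is to find the forms compatible with $\SKH$, and Wang's composition axiom turns out to leave just 33.

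Section~\ref{sec.logics} gives a semantics for all extensions of $\SKH$. Section~\ref{sec.33} contains the classification. Section~\ref{sec.rest} shows that the lattice below the 33 logics is complicated.

\section{The logics}\label{sec.logics}

\begin{definition}[\cite{W15}]
Over a countably infinite set of letters, formulas are given by
$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kh(\phi,\phi)$.
A transition system has a non-empty set $S$ of states and a binary relation on $S$ for each action. A plan $a_1\dots a_n$, where $n\geq0$, is \emph{strongly executable} at $s$ if, for each $k<n$, every state reached from $s$ by $a_1\dots a_k$ has an $a_{k+1}$-successor. For $A,B\subseteq S$, write $A\pr B$ if some plan is strongly executable throughout $A$ and leads from $A$ only into $B$. Under a valuation, $\Kh(\psi,\phi)$ is true at a state iff the truth sets of $\psi$ and $\phi$ are related by $\pr$.
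\end{definition}

The system $\SKH$ consists of the tautologies, the axioms
\[
\begin{array}{l@{\qquad}l}
\U p\land\U(p\to q)\to\U q & \Kh(p,r)\land\Kh(r,q)\to\Kh(p,q)\\
\U p\to p & \U(p\to q)\to\Kh(p,q)\\
\Kh(p,q)\to\U\Kh(p,q) & \neg\Kh(p,q)\to\U\neg\Kh(p,q)
\end{array}
\]
and the rules of modus ponens, substitution and necessitation for $\U$. We use \emph{Wang's theorem} \cite{W15} that $\SKH$ is sound and strongly complete for this semantics. The next proposition is the semantic content of his canonical model.

\begin{proposition}\label{prop.rep}
A relation $\pr$ on $2^S$ comes from a transition system iff it is transitive, contains $\subseteq$, and has $A\pr\emptyset$ only for $A=\emptyset$.
\end{proposition}
\begin{proof}
Necessity follows by concatenating plans, by using the empty plan, and because a strongly executable plan has an outcome. For sufficiency, take an action $\langle A,B\rangle$ with relation $A\times B$ for each pair $A\pr B$. This action witnesses that pair. Conversely, if $\langle A_1,B_1\rangle\dots\langle A_n,B_n\rangle$ is a witness for $(A,B)$ with $A\neq\emptyset$, then $A\subseteq A_1\pr B_1\subseteq A_2\pr\dots\pr B_n\subseteq B$. \qed
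\end{proof}

\begin{definition}
A \emph{frame} is a pair $\F=(S,\pr)$ as in Proposition~\ref{prop.rep}. A frame $(S',\pr')$ is a \emph{coarsening} of $\F$ if there is a surjection $f:S\to S'$ such that $A\pr'B$ iff $f^{-1}A\pr f^{-1}B$. We also call $f$ a coarsening.

A \emph{logic} is a set of formulas that contains the axioms of $\SKH$ and is closed under its rules. The least logic containing $\phi$ is $\SKH+\phi$. We write $\Log$ for the logic of a frame or class of frames, and $\Fin(L)$ for the class of finite frames validating $L$.
\end{definition}

Every partition of $S$ gives a coarsening.\footnote{It need not be a quotient of the original transition system. Its actions are supplied by Proposition~\ref{prop.rep}.} We identify finite coarsenings with finite Boolean subalgebras of $2^S$. Pulling a valuation back along a coarsening preserves truth, so validity passes to coarsenings.

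For a finite set $Q$ of letters, a \emph{$Q$-model} is a frame whose states are truth assignments to $Q$, with the evident valuation. There are finitely many. Every model $M$ coarsens to a $Q$-model $M|Q$, in which corresponding states satisfy the same formulas over $Q$. Hence \emph{the logic of a frame is the logic of its finite coarsenings}.

For a $Q$-model $N$ with states $S$, let $\pi_s$ be the conjunction of the literals true at $s$, and let $\pi_A=\bigvee_{s\in A}\pi_s$. In the manner of Jankov formulas (see \cite{CZ97}), put
\[
\delta_N=\U\pi_S\land\bigwedge_{A\pr B}\Kh(\pi_A,\pi_B)\land\bigwedge_{A\not\pr B}\neg\Kh(\pi_A,\pi_B).
\]
The conjuncts for $\{s\}\not\pr\emptyset$ make each $\pi_s$ true somewhere. Thus $\delta_N$ holds in $M$ iff $M|Q=N$. For a finite frame $\F$, let $\delta_\F$ be $\delta_N$ for some $N$ based on a copy of $\F$. Then \emph{a frame validates $\neg\delta_\F$ iff it does not coarsen to $\F$}.

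\begin{lemma}\label{lem.ext}
Let $K$ be a class of finite frames closed under coarsening. Let $\Alg\subseteq2^S$ be a Boolean subalgebra that separates points, carrying a relation that puts all its finite subalgebras in $K$. Then some frame on $S$ induces this relation on $\Alg$ and has all its finite coarsenings in $K$.
\end{lemma}
\begin{proof}
Let $\Blg\subseteq2^S$ be a finite subalgebra. If an atom of $\Blg\cap\Alg$ consists of $k$ atoms of $\Blg$, it has at least $k$ points, so it splits into $k$ non-empty members of $\Alg$. This gives an embedding $\Blg\to\Alg$ fixing $\Blg\cap\Alg$. Pulling back, we get a relation that puts $\Blg$ in $K$ and is the given one on $\Blg\cap\Alg$. These two requirements pass to subalgebras of $\Blg$. By propositional compactness, with a variable for each pair of subsets of $S$, one relation on $2^S$ meets them for all $\Blg$. It is a frame relation because each instance of the frame conditions involves at most three sets. \qed
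\end{proof}

\begin{theorem}\label{thm.comp}
The maps $\Fin$ and $\Log$ are inverse, order-reversing bijections between logics and classes of finite frames closed under coarsening. Moreover, every logic is strongly complete for its frames (with arbitrary sets of actions).
\end{theorem}
\begin{proof}
Suppose $\phi\notin L$, and let $Q$ be its set of letters. By Wang's theorem, $\phi$ follows in $\SKH$ from the formulas $\neg\delta_N$, where $N$ ranges over the $Q$-models refuting $\phi$. So $\neg\delta_N\notin L$ for one such $N$. Suppose some $\psi\in L$ failed on the frame of $N$. Substituting formulas $\pi_A$ for its letters, we would get $\psi'\in L$ over $Q$ that fails in $N$. Then $\U\psi'\to\neg\delta_N$ is valid, so $\neg\delta_N\in L$, a contradiction. Hence $L=\Log(\Fin(L))$.

If $K$ is closed under coarsening and the finite frame $\F$ is not in $K$, then $\neg\delta_\F\in\Log(K)$. Hence $\Fin(\Log(K))=K$.

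Finally, let $\Gamma$ be $L$-consistent. By Wang's theorem, $\Gamma\cup L$ holds at a state of some model. By necessitation, $L$ holds at all its states. Coarsen the model by identifying states with the same valuation. The algebra of truth sets now separates points, and its finite subalgebras validate $L$ by substitution. Lemma~\ref{lem.ext} gives a frame for $L$ on which all truth sets are unchanged. \qed
\end{proof}

\begin{definition}
A logic is \emph{tabular} if it is the logic of a finite, possibly empty, set of finite frames. It is \emph{pretabular} if it is not tabular but all its proper extensions are.
\end{definition}

By Theorem~\ref{thm.comp}, $L$ is tabular iff the frames in $\Fin(L)$ have bounded size. The bound then applies to all frames of $L$, since an infinite frame has coarsenings of every finite size.

\section{The thirty-three}\label{sec.33}

Let $I$ be $\omega$ or $[n]=\{0,\dots,n-1\}$. Write $A^c=I\setminus A$ and $\min\emptyset=\infty$. Call a subset of $I$ \emph{big} if it contains $0$, and \emph{small} otherwise.

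\begin{definition}\label{def.basic}
For small $A,B$, let $A\sq_kB$ iff $A\subseteq B$ or condition $k$ holds:
\[
\begin{array}{|c|l||c|l|}
\hline
1&\text{never}&4&\min B\leq\min A\\
2&\min B<\min A&5&B\neq\emptyset\\
3&\min(B\setminus A)<\min(A\setminus B)&6&\text{always}\\
\hline
\end{array}
\]
The 33 \emph{basic frames} have the set of states $I=\omega$. They are:
\begin{itemize}
\item the \emph{idle} frame $\Idle$, where $A\pr B$ iff $A\subseteq B$;
\item the \emph{omnipotent} frame $\Omni$, where $A\pr B$ iff $A=\emptyset$ or $B\neq\emptyset$;
\item the \emph{nearly omnipotent} frame $\Near$, where $A\pr B$ iff $A\subseteq B$, or $A\neq I$ and $B\neq\emptyset$;
\item the thirty \emph{ranked} frames $\R_{ij}$, for $1\leq i\leq5$ and $1\leq j\leq6$, where $A\pr B$ is given by
\[
\begin{array}{|l|c|c|}
\hline
&B\text{ small}&B\text{ big}\\
\hline
A\text{ small}&A\sq_iB&\text{true}\\
A\text{ big}&\text{false}&B^c\sq_jA^c\\
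\hline
\end{array}
\]
\end{itemize}
For a basic frame $\HH$, the same definition with $I=[n]$ gives the frame $\HH[n]$.
\end{definition}

Each $\sq_k$ is transitive and contains inclusion; in particular, $\sq_3$ is the lexicographic order. Only $\sq_6$ relates a non-empty set to $\emptyset$. So these are indeed frames. The raftsman is $\R_{46}$. The agent $\Near$ can achieve any possible goal as soon as a single state is ruled out.

\begin{definition}
The \emph{word} of a pair $(A,B)$ has, at position $m\in I$, the letter $\w b$, $\w l$, $\w r$ or $\w o$ according as $m$ is in both sets, the left one only, the right one only, or neither. The \emph{pattern} of the pair is obtained by keeping only the first occurrence of each letter. A relation is \emph{patterned} if whether it holds of a pair depends only on the pattern.
\end{definition}

The basic frames are patterned. From now on, we number the blocks of a partition of $I$ in the order of their least elements. If $f$ is the resulting quotient map, then $(A,B)$ and $(f^{-1}A,f^{-1}B)$ have the same pattern.

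\begin{proposition}\label{prop.self}
Every $n$-state coarsening of a basic frame $\HH$ is isomorphic to $\HH[n]$. The 33 frames $\HH[4]$ are pairwise non-isomorphic.
\end{proposition}
\begin{proof}
The first claim follows from the preservation of patterns. For the second, consider the states $s$ with $\{s\}\not\pr\{s\}^c$. In $\Idle[4]$ these are all the states. In $\Near[4]$ and $\Omni[4]$ there are none, and these two frames have different numbers of related pairs. In $\R_{ij}[4]$ the only one is $0$, so isomorphisms between ranked frames preserve smallness. On subsets of $\{1,2,3\}$ the relations $\sq_1,\dots,\sq_6$ increase strictly (see the table in the next proof). Counting related small pairs therefore determines $i$, and counting related big pairs determines $j$. \qed
\end{proof}

The next two lemmas show that no patterned frame is missing from the list.

\begin{lemma}\label{lem.small}
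Let $|I|\geq5$. Every patterned transitive relation $\sq$ on the small sets that contains inclusion is one of $\sq_1,\dots,\sq_6$.
\end{lemma}
\begin{proof}
The pattern of a pair of small sets begins with $\w o$, which we omit. Patterns without $\w l$ describe inclusions, so they hold. The other eleven fall into five groups:
\[
\begin{array}{|c|c|c|c|c|}
\hline
W_2&W_3&W_4&W_5&W_6\\
\hline
\ \w{rl},\w{rbl},\w{rlb}\ &\ \w{brl}\ &\ \w{bl},\w{blr}\ &\ \w{lr},\w{lb},\w{lbr},\w{lrb}\ &\ \w l\ \\
\hline
\end{array}
\]
The relation $\sq_k$ consists of the inclusions and the pairs with a pattern in $W_2\cup\dots\cup W_k$. It suffices to show that the patterns within a group imply each other and imply the preceding group.

Let a word of length at most four stand for the pair that it spells from position $1$ on, with $\w o$ elsewhere. Write $\sim$ for having the same pattern. By transitivity we may shrink the left set and enlarge the right one. So a word that holds still holds after we replace a letter by $\w r$, or an $\w l$ by $\w b$. Write $\Rightarrow$ for such a replacement.
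\begin{itemize}
\item[$W_2$:] We have $\w{rl}\sim\w{rll}\Rightarrow\w{rbl},\w{rlb}$. Conversely, $\w{rbl}\Rightarrow\w{rrl}\sim\w{rl}$ and $\w{rlb}\Rightarrow\w{rlr}\sim\w{rl}$.
\item[$W_3$:] We have $\w{brl}\Rightarrow\w{rrl}\sim\w{rl}$.
\item[$W_4$:] We have $\w{bl}\sim\w{bll}\Rightarrow\w{blr}\sim\w{bllr}\Rightarrow\w{brlr}\sim\w{brl}$. Thus if $\w{blr}$ holds, then $\{1,2,3\}\sq\{1,4\}\sq\{1,3\}$, and the composite has pattern $\w{bl}$.
\item[$W_5$:] Each member gives $\w{lr}$ on replacing $\w b$ by $\w r$. Conversely, $\w{lr}\sim\w{lrl}\Rightarrow\w{lrb}$ and $\w{lr}\sim\w{llr}\Rightarrow\w{lbr},\w{blr}$. Thus if $\w{lr}$ holds, so does $W_4$, and hence $\w{rl}$. Then $\{1,2\}\sq\{3\}\sq\{2\}$, and the composite has pattern $\w{lb}$.
\item[$W_6$:] We have $\w l\sim\w{ll}\Rightarrow\w{lb}$. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem.class}
Every patterned frame on $\omega$ is basic. For $n\geq5$, every patterned frame on $[n]$ is $\HH[n]$ for a basic $\HH$.
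\end{lemma}
\begin{proof}
Suppose $\pr$ is not inclusion. If $A\pr B$ and $m\in A\setminus B$, then $\{m\}\pr\{m\}^c$. Note that a pair $(D,D^c)$ with $\emptyset\neq D\neq I$ has pattern $\w{lr}$ if $D$ is big, and $\w{rl}$ if $D$ is small. There are two cases.

\emph{Case 1: $\{0\}\pr\{0\}^c$.} Then $\w{lr}$ holds. So $\{2\}\subseteq\{1\}^c\pr\{1\}\subseteq\{2\}^c$, and $\w{rl}$ holds too. Let $s\notin A$ and $t\in B$. Then $A\subseteq\{s\}^c\pr\{s\}$, and if $s\neq t$, also $\{s\}\subseteq\{t\}^c\pr\{t\}$. Hence $A\pr B$, so $\pr$ contains the nearly omnipotent relation. Any additional pair has the form $I\pr B$ with $B\neq I$. By transitivity, $I$ is then related to every non-empty set, and the frame is omnipotent.

\emph{Case 2: $\{0\}\not\pr\{0\}^c$.} Then $A\pr B$ never holds for big $A$ and small $B$. The state $m$ above is not $0$, so $D\pr D^c$ for every small $D$. Given small $A$ and big $B$, take $D=A\cup B^c$ to obtain $A\subseteq D\pr D^c\subseteq B$.

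By Lemma~\ref{lem.small}, $\pr$ is some $\sq_i$ on small sets, and $i\neq6$ since $\{1\}\not\pr\emptyset$. For small sets define $A\sq^*B$ iff $B^c\pr A^c$. This relation is transitive and contains inclusion. It is patterned, since the word of $(B^c,A^c)$ is that of $(A,B)$ with $\w b$ and $\w o$ exchanged. So it is some $\sq_j$, and the frame is ranked with indices $i,j$. \qed
\end{proof}

We now need the two dual Ramsey theorems. Given a colouring of the $k$-block partitions of a set, call a partition \emph{homogeneous} if all $k$-block partitions obtained by merging its blocks have the same colour.
\begin{itemize}
\item \emph{Graham--Rothschild} \cite{GR71}. For all $c$ and $k\leq n$ there is $N$ such that every $c$-colouring of the $k$-block partitions of $[N]$ has a homogeneous partition with $n$ blocks.
\item \emph{Carlson--Simpson} \cite{CS84}. Every finite Borel colouring of the $k$-block partitions of $\omega$ has a homogeneous partition with infinitely many blocks. Here $k$ is finite, and partitions are topologized as quotient maps in $[k]^\omega$.
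\end{itemize}

\begin{lemma}\label{lem.ramsey}
For each $n\geq5$, every sufficiently large frame coarsens to $\HH[n]$ for some basic $\HH$.
\end{lemma}
\begin{proof}
First coarsen to a frame on $[N]$, with $N$ large enough for three successive applications of Graham--Rothschild. Colour each $k$-block partition by the frame that it induces on $[k]$. For $k=2,3,4$ in turn, pass to a homogeneous coarsening, ending with a frame on $[n]$. Under our numbering of blocks, a partition has the same colour as its preimage. So each step preserves the homogeneity already obtained.

In the final frame, take two pairs with the same pattern, of length $k\leq4$. Their non-empty Venn regions form two $k$-block partitions of the same colour, and the two pairs are the preimages of the same pair of subsets of $[k]$. So $\pr$ holds of both or of neither. Now apply Lemma~\ref{lem.class}. \qed
\end{proof}

\begin{theorem}\label{thm.main}
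There are exactly 33 pretabular logics, namely the logics of the basic frames. Every non-tabular logic is contained in one of them.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm.comp} and Proposition~\ref{prop.self}, $\Fin(\Log(\HH))$ consists of the copies of $\HH[1],\HH[2],\dots$. So the 33 logics are distinct and not tabular. A proper extension of $\Log(\HH)$ loses some $\HH[n]$, and with it every $\HH[m]$ for $m\geq n$. It is therefore tabular.

Let $L$ be non-tabular. By Lemma~\ref{lem.ramsey}, $\Fin(L)$ contains some $\HH[n]$ for each $n\geq5$. One $\HH$ occurs for infinitely many $n$, and hence, by coarsening, for all $n$. Thus $L\subseteq\Log(\HH)$, with equality if $L$ is pretabular. \qed
\end{proof}

The models of \cite{W15} have countably many actions. Under this assumption we can find a whole basic frame in a single coarsening.

\begin{theorem}\label{thm.inf}
The frame of every transition system with infinitely many states and countably many actions coarsens to a basic frame. None of the 33 can be omitted from this statement.
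\end{theorem}
\begin{proof}
Fix any surjection $f:S\to\omega$ and a plan $\sigma$. The pairs $(A,B)$ for which $\sigma$ witnesses $f^{-1}A\pr f^{-1}B$ are defined by the following conditions:
\begin{itemize}
\item $m\notin A$, whenever $\sigma$ is not strongly executable somewhere in $f^{-1}(m)$;
\item $m\in A$ implies $m'\in B$, whenever $\sigma$ can lead from $f^{-1}(m)$ into $f^{-1}(m')$.
\end{itemize}
They form a closed subset of $2^\omega\times2^\omega$. There are countably many plans, so every coarsening onto $\omega$ has a Borel relation. The colourings in Lemma~\ref{lem.ramsey} are then Borel. The same proof, with Carlson--Simpson in place of Graham--Rothschild, gives a patterned coarsening on $\omega$. It is basic by Lemma~\ref{lem.class}.

By Proposition~\ref{prop.self}, no basic frame coarsens to another. It remains to realize each with countably many actions. Suppose $A\pr B$ and $A\not\subseteq B$. Choose $n$ beyond all first occurrences of letters in the word of $(A,B)$, and replace every letter from position $n$ on by $\w l$. The pattern is unchanged, so $A\subseteq A'\pr B'\subseteq B$ with $A'$ cofinite and $B'$ finite. Hence in Proposition~\ref{prop.rep} it suffices to keep the actions $\langle A',B'\rangle$ in which each set is finite or cofinite. \qed
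\end{proof}

We can now answer the second half of our question.

\begin{corollary}
Exactly three non-tabular logics contain a formula $\Kh(p,q)\leftrightarrow\theta$ with $\theta$ built from $p,q$ by Boolean connectives and $\U$. They are the logics of $\Idle$, $\Omni$ and $\Near$.
\end{corollary}
\begin{proof}
For these three, take $\U(p\to q)$, $\U\neg p\lor\neg\U\neg q$ and $\U(p\to q)\lor(\neg\U p\land\neg\U\neg q)$. Conversely, let $L\subseteq\Log(\HH)$ contain such a formula. Then one rule, common to all frames of $L$, determines whether $A\pr B$ from the set of non-empty Venn regions. So $\HH$ is not ranked, because in a ranked frame $\{1\}\pr\{1\}^c$ holds and its converse fails. All possible sets of regions occur in $\HH$, so the rule is the one defining $\HH$. Hence every finite frame of $L$ is a copy of some $\HH[n]$, and $L=\Log(\HH)$. \qed
\end{proof}

\begin{remark}
Exactly five basic frames validate $\w{CASE}$. With goal $\{0\}$ and conditions $\{0\}$ and $\{0\}^c$, it fails in $\Near$ and in $\R_{ij}$ for $j<6$. With goal $\{1\}$ and conditions $\{1\}$ and $\{2\}$, it fails for $i=2,3$. This leaves $\Idle$, $\Omni$, $\R_{16}$, $\R_{46}$ and $\R_{56}$. In these, $A\pr B$ says that every state of $A$ sees a state of $B$ in a preorder, so $\w{CASE}$ holds. The preorders are, respectively, an antichain, a cluster, an antichain under a top point, a chain, and a cluster under a top point. Up to adding roots, these are the shapes of the five pretabular extensions of $\mathbb{S}4$ \cite{M75,EM77}. The other 28 logics depend on the difficulty faced by Wang's doctor.
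\end{remark}

\begin{proposition}\label{prop.four}
Let $\HH$ be basic. A finite frame $\F$ validates $\Log(\HH)$ iff all its coarsenings with at most four states do.
\end{proposition}
\begin{proof}
For the non-trivial direction, note that two sets, or three pairwise disjoint sets, generate at most four blocks. So any universal statement about such sets, in terms of $\pr$ and Boolean operations, transfers from $\HH$ to $\F$. This settles $\Idle$, $\Omni$ and $\Near$, whose definitions are statements of this kind.

Let $\HH=\R_{ij}$. There, $A$ is big iff $A\not\pr A^c$. Take this as the definition of ``big'' in $\F$. By transfer, exactly one of $A,A^c$ is big, and $A\cap B$ is big iff both $A$ and $B$ are. So the big sets are those containing a certain state $s_0$. The entries ``true'' and ``false'' in Definition~\ref{def.basic} also transfer.

It remains to identify two relations on small sets: $\pr$ itself, and $\sq^*$ as defined in Lemma~\ref{lem.class}. Let $\sq$ be either one, and let $k$ be the corresponding index, $i$ or $j$. For $k=1,5,6$ the definition of $\sq_k$ does not mention the order, so it transfers. For $k=2,3,4$ the following facts about small sets transfer:
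\begin{enumerate}
\item If $A,B$ are disjoint and not both empty, exactly one of $A\sq B$ and $B\sq A$ holds.
\item If $A,B,C$ are pairwise disjoint, $A\sq C$ and $B\sq C$, then $A\cup B\sq C$.
\item For $A\not\subseteq B$, the statement $A\sq B$ is equivalent to $A\sq B\setminus A$ if $k=2$, to $A\setminus B\sq B\setminus A$ if $k=3$, and to $A\setminus B\sq B$ if $k=4$.
\end{enumerate}
For distinct states other than $s_0$, put $s<t$ iff $\{t\}\sq\{s\}$. This is a linear order by (1) and transitivity. If $A,B$ are disjoint and $\min B<\min A$, repeated use of (2) gives $A\sq\{\min B\}\subseteq B$. By (1), $\sq$ therefore agrees with $\sq_k$ on disjoint sets. By (3), it agrees with $\sq_k$ everywhere.

If both $i$ and $j$ lie in $\{2,3,4\}$, then $\pr$ and $\sq^*$ agree on disjoint small sets in $\HH$, and hence in $\F$. So the two orders coincide. If neither does, choose any order. Putting $s_0$ first gives $\F\cong\R_{ij}[n]$. \qed
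\end{proof}

\begin{theorem}\label{thm.dec}
Each pretabular logic is coNP-complete and is axiomatized over $\SKH$ by one formula in two letters. Given $\phi$, it is NP-complete whether $\SKH+\phi$ is tabular, and decidable whether it is pretabular.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop.four} and Theorem~\ref{thm.comp}, $\Log(\HH)$ is axiomatized by the conjunction of $\neg\delta_\F$ over the frames $\F$ with at most four states that are not copies of any $\HH[n]$. Two letters suffice for these formulas. Moreover, $\SKH+\phi=\Log(\HH)$ iff $\phi$ is valid on $\HH$ and fails on each such $\F$.

Suppose $\phi$ fails at a state $m$ of $\HH$ under some valuation. Keep $m$ and, for each subformula $\Kh(\psi,\chi)$, the first position of each letter in the word of the truth sets of $\psi$ and $\chi$. Renumber the kept states in order, and regard them as the states of $\HH[n]$, where $n\leq4|\phi|+1$. The relevant patterns are unchanged, so by induction all subformulas keep their truth values. Thus $\phi\notin\Log(\HH)$ iff $\phi$ fails on such an $\HH[n]$, which is an NP condition. This also decides pretabularity. Hardness for coNP comes from propositional logic.

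By Theorem~\ref{thm.main}, $\SKH+\phi$ is tabular iff $\phi$ fails on all 33 basic frames, which is again an NP condition. For hardness, let $\alpha$ be propositional and $q$ fresh. Then $\alpha$ is satisfiable iff $\neg\alpha\lor(q\to\U q)$ fails on all basic frames. \qed
\end{proof}

\section{The other logics}\label{sec.rest}

The finite answer above does not come from a shortage of logics. To see this, we need a way to combine frames. Write $A\approx B$, and call the sets \emph{equivalent}, if $A\pr B\pr A$. Call a frame \emph{incompressible} if $A\pr B$ never holds for $B\subsetneq A$. This property passes to coarsenings.

Let $f_e:\F_e\to\F_0$, for $e=1,2$, be coarsenings between finite frames, and put $S=\{(s_1,s_2)\mid f_1(s_1)=f_2(s_2)\}$. For $e=0,1,2$, the preimages of subsets of $\F_e$ form an algebra $\Alg_e\subseteq2^S$, carrying a copy $\pr_e$ of the relation of $\F_e$. We have:
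\begin{quote}
$(\dagger)$ If $X\subseteq Y$, with one set in $\Alg_1$ and the other in $\Alg_2$, then $X\subseteq Z\subseteq Y$ for some $Z\in\Alg_0$.
\end{quote}
Indeed, take for $Z$ the union of the fibres over $\F_0$ that meet $X$. In particular, $\Alg_1\cap\Alg_2=\Alg_0$.

\begin{definition}
Let $E$ be a set of pairs of non-empty members of $\Alg_1\cup\Alg_2$. The \emph{gluing along $E$} is the frame on $S$ whose relation is the transitive closure of ${\subseteq}\cup{\pr_1}\cup{\pr_2}\cup E$. It is \emph{free} if $E=\emptyset$, and \emph{faithful} if both projections are coarsenings.
\end{definition}

A chain of generating steps between members of $\Alg_1\cup\Alg_2$ can be made \emph{normal}, meaning that it uses only $\pr_1$, $\pr_2$ and $E$. To do so, merge consecutive inclusions, and then use $(\dagger)$ to split those that pass from one algebra to the other.

\begin{lemma}\label{lem.glue}
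The free gluing is faithful. A faithful gluing of incompressible frames is incompressible, and every set equivalent in it to a different set lies in $\Alg_1\cup\Alg_2$.
\end{lemma}
\begin{proof}
Take a normal chain between members of $\Alg_1$ in the free gluing. Each maximal run of $\pr_2$-steps begins and ends in $\Alg_0$, where $\pr_1$ and $\pr_2$ agree. So it can be replaced by a $\pr_1$-step. The case of $\Alg_2$ is symmetric.

For the second claim, first let $X\subseteq Y$ be equivalent members of $\Alg_1\cup\Alg_2$. If they lie in the same algebra, then $X=Y$ by faithfulness and incompressibility. Otherwise, apply that case twice to the sets $X\subseteq Z\subseteq Y$ given by $(\dagger)$. Again $X=Y$.

Now let $W\approx W'$ with $W\neq W'$. A closed chain through both contains a step that is not an inclusion. Follow the chain backwards and forwards from $W$ to the nearest such steps. This gives $X\subseteq W\subseteq Y$ with $X\approx Y$ in $\Alg_1\cup\Alg_2$, so $W=X$. Finally, if $B\subsetneq A\pr B$, then $A$ and $B$ both lie in $\Alg_1\cup\Alg_2$, contradicting the previous paragraph. \qed
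\end{proof}

Recall that $L$ has \emph{uniform interpolation} if, for each $\phi$ and each subset $Q_0$ of its letters, there is $\theta$ over $Q_0$ such that $\phi\to\theta\in L$, and $\theta\to\psi\in L$ whenever $\phi\to\psi\in L$ and the letters shared by $\phi$ and $\psi$ lie in $Q_0$. This implies Craig interpolation, which only finitely many normal extensions of $\mathbb{S}4$ enjoy \cite{M79}. The next proof combines the standard route from amalgamation to interpolation with Henson's method of forbidding an antichain \cite{H72}.

\begin{theorem}\label{thm.int}
$\SKH$ has uniform interpolation, and so do continuum many of its extensions.
\end{theorem}
\begin{proof}
Suppose $\Fin(L)$ is closed under free gluing, as it is for $\SKH$. Let $Q_1$ be the set of letters of $\phi$. Let $\theta$ be the disjunction of the formulas $\delta_{M|Q_0}\land\pi_{s|Q_0}$, where $M$ is a $Q_1$-model on a frame of $L$ and $\phi$ holds at $s$. Then $\phi\to\theta\in L$ by Theorem~\ref{thm.comp}.

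Given $\psi$ as above, let $Q_2$ consist of its letters and $Q_0$. If $\theta\to\psi\notin L$, then $\theta\land\neg\psi$ holds at a state $s_2$ of a $Q_2$-model $M_2$ on a frame of $L$. By the definition of $\theta$, there is a $Q_1$-model $M_1$ on a frame of $L$ in which $\phi$ holds at a state $s_1$, with $M_1|Q_0=M_2|Q_0$ and $s_1|Q_0=s_2|Q_0$. In their free gluing over this $Q_0$-model, $\phi\land\neg\psi$ holds at $(s_1,s_2)$, a contradiction.

For a prime $p$, let $\C_p$ be the frame on $[p]$ with $A\pr B$ iff $|A|\leq|B|$. For a set $\Pi$ of primes, let $K_\Pi$ consist of the finite incompressible frames that coarsen to no $\C_p$ with $p\in\Pi$. A coarsening $\C_q\to\C_p$ has blocks of equal size, so $\C_q\in K_\Pi$ iff $q\notin\Pi$. The logics $\Log(K_\Pi)$ are therefore distinct.

It remains to show that $K_\Pi$ is closed under free gluing. The gluing is incompressible by Lemma~\ref{lem.glue}. Suppose it has a subalgebra $\Blg$ that is a copy of $\C_p$, with $p\in\Pi$. Every member of $\Blg$ other than $\emptyset,S$ is equivalent to another, so $\Blg\subseteq\Alg_1\cup\Alg_2$. If there were $X\in\Blg\setminus\Alg_1$ and $Y\in\Blg\setminus\Alg_2$, their symmetric difference would lie in neither algebra. So $\Blg\subseteq\Alg_e$ for some $e$, contradicting $\F_e\in K_\Pi$. \qed
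\end{proof}

Gluing also lets us encode graphs. A \emph{node} of a finite frame is a partition of its states into three mutually equivalent sets, called its \emph{cells}. The frame is \emph{tame} if it is incompressible and, for all nodes $u,v$ and cells $X\in u$, $Y\in v$:
\[
\text{(T1)}\quad X^c\not\pr Y;\qquad\qquad
\text{(T2)}\quad\text{if }u\neq v,\text{ then }X\not\pr Y\text{ and }X^c\not\pr Y^c.
\]
Let $D(\F)$ be the loopless digraph on the nodes that has an arc from $u$ to $v\neq u$ iff $X\pr Y^c$ for some $X\in u$ and $Y\in v$. Coarsening preserves tameness and yields an induced subdigraph.

\begin{lemma}\label{lem.digraph}
Let $\F_1,\F_2$ be tame, and let $D$ be obtained from the disjoint union of $D(\F_1)$ and $D(\F_2)$ by adding arcs between the two parts. Then there is a tame frame on $S_1\times S_2$ with digraph $D$ for which both projections are coarsenings. Consequently, every finite loopless digraph is the digraph of a tame frame.
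\end{lemma}
\begin{proof}
Glue over the one-state frame, along the pairs $(X,Y^c)$ with $X\in u$ and $Y\in v$ for an added arc from $u$ to $v$. Here $\Alg_0=\{\emptyset,S\}$. No step enters $\emptyset$ from another set, and by incompressibility none leaves $S$. So a normal chain between proper non-empty sets changes algebra exactly at its $E$-steps. By (T1) it has at most one such step. Hence the gluing is faithful. Moreover, for proper non-empty $A\in\Alg_e$ and $B\in\Alg_{3-e}$,
\[
A\pr B\iff A\pr_eX\text{ and }Y^c\pr_{3-e}B\text{ for some }(X,Y^c)\in E.\tag{$*$}
\]
By Lemma~\ref{lem.glue}, the gluing is incompressible and all its cells lie in $\Alg_1\cup\Alg_2$. Non-empty members of $\Alg_1$ and $\Alg_2$ always meet, so each node lies in one algebra. Thus there are no new nodes.

By (T1) in the factors, the right side of $(*)$ fails if $A$ is the complement of a cell or $B$ is a cell. This gives (T1) and (T2) across the factors. If $A$ and $B^c$ are cells, then (T2) forces $A,X$ into the same node, and likewise $B^c,Y$. So the new arcs are exactly those of $D$.

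The last claim follows by induction, since the one-state frame is tame with no node and $\C_3$ is tame with one. \qed
\end{proof}

A logic is \emph{Halld\'en complete} if it contains $\psi$ or $\chi$ whenever it contains $\psi\lor\chi$ and the two formulas share no letter. A class of graphs has \emph{joint embedding} if any two members are isomorphic to induced subgraphs of a third. Braunfeld \cite[Theorem 1.2]{Br19} proved that no algorithm decides, given finitely many forbidden induced subgraphs, whether the resulting class of finite graphs has joint embedding.

\begin{theorem}\label{thm.undec}
Given $\phi$, it is undecidable whether $\SKH+\phi$ is Halld\'en complete. It is also undecidable whether it is the logic of a single frame (with an arbitrary set of actions).
\end{theorem}
\begin{proof}
Let $\mathbf G$ be defined by finitely many non-empty forbidden graphs, each with at most $m\geq3$ vertices. A loopless digraph \emph{codes} a graph $G$ if it has a surjection $h$ onto the vertices of $G$ such that distinct $u,v$ are joined by exactly one arc if $h(u)=h(v)$, by two if $h(u),h(v)$ are adjacent, and by none otherwise. The coded graph is unique up to isomorphism, and induced subdigraphs code induced subgraphs. A digraph codes some graph iff ``equal or joined by exactly one arc'' is an equivalence relation under which double arcs are invariant. This is a condition on triples of vertices.

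Let $K$ consist of the finite tame frames whose digraphs code members of $\mathbf G$. It is decidable and closed under coarsening. Non-membership is witnessed by two sets or by at most $m$ nodes, and hence by a coarsening with at most $3^m$ states. So $L=\Log(K)$ equals $\SKH+\phi$, where $\phi$ is the conjunction of $\neg\delta_\F$ over the frames $\F\notin K$ of at most that size. This formula is computable from the forbidden graphs.

Suppose $\mathbf G$ has joint embedding, and let $\F_1,\F_2\in K$. Embed their graphs into one $G\in\mathbf G$. Add arcs between $D(\F_1)$ and $D(\F_2)$ according to the images of the nodes in $G$, so that the result codes an induced subgraph of $G$. By Lemma~\ref{lem.digraph}, some frame in $K$ on $S_1\times S_2$ coarsens to both by the projections. If $\psi$ fails at $s_1$, $\chi$ fails at $s_2$, and they share no letter, then $\psi\lor\chi$ fails at $(s_1,s_2)$. So $L$ is Halld\'en complete.

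Iterating the construction gives a sequence of coarsenings $\G_1\leftarrow\G_2\leftarrow\cdots$ in $K$ such that each member of $K$ is a coarsening of some $\G_n$. On the inverse limit, the preimages of subsets of the $\G_n$ form an algebra that separates points and inherits their relations. Lemma~\ref{lem.ext} yields a frame whose finite coarsenings are exactly $K$. Its logic is $L$.

Suppose instead that $G_1,G_2\in\mathbf G$ have no joint embedding. By Lemma~\ref{lem.digraph}, they are coded by the digraphs of some $\F_1,\F_2\in K$. No frame of $L$ coarsens to both, since the common refinement of the two partitions would be in $K$, and its graph would embed $G_1$ and $G_2$. So $L$ contains $\neg\delta_{\F_1}\lor\neg\delta_{\F_2}$, written with disjoint letters, but contains neither disjunct. Thus $L$ is not Halld\'en complete. Nor is it the logic of a single frame, because each of its frames validates one of the disjuncts. \qed
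\end{proof}

\section{Conclusions and future work}
We have studied the logics obtained by adding principles to Wang's system. The picture is as follows:
\begin{itemize}
\item Every extension is determined by its finite transition systems.
\item Exactly 33 extensions are maximal among those that allow infinitely many states. Three reduce knowing how to background knowledge-that, and thirty describe it by a ranking of the states.
\item The 33 basic agents are unavoidable: every agent with infinitely many states and countably many actions becomes one of them under a coarser description.
\item Whether an axiom bounds the number of states is NP-complete, whereas whether it axiomatizes the logic of a single frame is undecidable.
\end{itemize}

Several questions remain. We do not know whether interpolation is decidable for finitely axiomatized extensions. When $\SKH+\phi$ is tabular, it would be good to know how large its frames can be in terms of $|\phi|$. The proof of Theorem~\ref{thm.inf} uses countability to obtain Borel colourings, and we have not determined whether the statement survives without it.

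It is also natural to ask for the corresponding list when plans must respect intermediate constraints \cite{LW17}, where patterns would have up to eight letters. The local modality of \cite{FHLW17} seems to need another idea, since arbitrary grouping of states relies on the global character of $\Kh$.

\end{document}
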